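# A RANDOMIZED INTERIOR POINT ALGORITHM FOR CONVEX POLYNOMIAL PROGRAMS OF FIXED DEGREE IN RECTANGULAR MATRIX MULTIPLICATION TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a polynomial of fixed even degree $p\ge4$, convex on $\mathbb R^n$, over a polytope in standard form, starting near its analytic center. A dense input has $\Theta(n^p)$ coefficients, and cutting-plane methods use about $n^{p+1}\log(1/\epsilon)$ operations. We give a randomized interior point algorithm with full-Newton steps. After one linear change of variables in the leading form, it reaches relative accuracy $\epsilon$ in $O(n^{p+\alpha}\log^2(n/\epsilon))$ real arithmetic operations, for every $\alpha>0$. The exponent $p$ is optimal. For rational data, the preprocessing costs $p$ rectangular matrix products and logarithmically many passes over the input. The total exponent is therefore below $p+0.2$, and it equals $p$ if the exponent of matrix multiplication is $2$. The analysis rests on a nearly sharp bound for the coefficients of an arbitrary convex form in suitable coordinates.

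*Mathematics Subject Classification.* 90C25, 90C51, 15A69.

*Key words and phrases.* Convex polynomial programs; interior point methods; full-Newton step; convex forms; complexity of algorithms.

## 1. INTRODUCTION

We consider the convex polynomial program (CPP)

$$(P)\qquad f^*=\min_x\{f(x): Ax=b,\ x\ge0\}.$$

Here $A$ is a real $m\times n$ matrix, $b\in\mathbb R^m$, and $f$ is a convex polynomial on $\mathbb R^n$ of degree $p$, given by the array of its $\Theta(n^p)$ coefficients. Such objectives occur in $\ell_p$ regression [4] and in the subproblems of higher-order Newton methods [3].

For $p\le2$ the problem is well understood. Achache and Goutali [2] follow the central path of a convex quadratic program with $O(\sqrt n\log(n/\epsilon))$ full-Newton steps, and they suggest extending their algorithm to other problems. Linear programs, and related problems with quadratic terms, can even be solved in roughly the current matrix multiplication time [7, 12]. Cubic polynomials are also accessible to the classical theory, on their region of convexity [22].

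Much less is known for $p\ge4$. Polynomial-time approximate solvability over arbitrary polyhedra was proved only recently, by Slot, Steurer and Wiedmer [20], using the ellipsoid method. Faster methods exist for structured objectives [4, 5]. For a general convex polynomial, the best published bound known to us comes from cutting-plane methods [10]. They evaluate $O(n\log(n/\epsilon))$ gradients, each at cost $\Theta(n^p)$. Even a method with the iteration bound of [2] would cost $n^{p+1/2}$ if it evaluated one gradient per iteration.

In this paper we show that, for fixed even $p\ge4$ and a bounded feasible set with a known approximate center, $(P)$ costs essentially no more than one linear substitution in a form of degree $p$. Let $\omega_p$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^{p-1}$ matrix. Up to logarithmic factors, our randomized algorithm uses $n^{\omega_p+\alpha}$ real operations for one such substitution and $n^{p+\alpha}$ for everything else (Theorem 3.2). It is known that $\omega_4<4.2$ [11], so that $\omega_p<p+0.2$, and that $\omega_p-p\to0$ as $p\to\infty$ [14]. Moreover, $\omega_p=p$ if square matrices can be multiplied with exponent $2$.

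As in [2], each iteration is one full-Newton step toward the center of a convex quadratic program. The linear term of that program is updated from a random sample of about $1/n$ of the coefficients of $f$. Such a small sample suffices because of Theorem 3.1: every convex form $\varphi$ of degree $p$ can be written as

$$\varphi(h)=T[Bh,\dots,Bh],\qquad \|Bh\|^2=O(\varphi(h)+n),\qquad \sum_{i_1,\dots,i_p} T_{i_1\dots i_p}^2=O(n^{1+\alpha}).$$

The closest earlier estimate we know is the variance bound of Paouris and Valettas [18] for subspaces of $L_p$. It concerns sums of $p$-th powers of linear forms, whereas we assume only convexity.

Several ingredients come from earlier work. Averaging the query points is due to Nesterov and Shikhman [17] and Cutkosky [8]. Tracking a barrier-regularized minimizer by one Newton step per round appears in [1], and sampling from the difference to a reference point appears in [6]. Our coordinates are a variant of the classical Lewis and $\ell$-positions. Lemmas 3.3–3.5 adapt three ideas to tensors: pendant pairs of symmetric submodular functions [19], weak monotonicity of quantum entropy [13], and the min-cut formula for entanglement of assistance [9].

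Section 2 presents the algorithm, Section 3 analyzes it, and Section 4 concludes.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$. For $Q\succeq0$ we put $\|h\|_Q=(h^TQh)^{1/2}$, and $\xi_Q$ is a centered Gaussian vector whose covariance is the pseudoinverse of $Q$. A standard Gaussian vector is denoted by $g$, the all-ones vector by $e$, and the homogeneous part of degree $p$ of $f$ by $f_p$. We write $a\lesssim b$ for $a=O(b)$. Implied constants depend only on $p$, and also on $\alpha$ where it occurs. Arithmetic operations, comparisons, roots and uniform random draws on real numbers have unit cost.

## 2. A SAMPLED INTERIOR POINT ALGORITHM FOR CPP

The following assumptions hold throughout.

- The polynomial $f$ is convex on $\mathbb R^n$, and its degree $p\ge4$ is even and fixed.
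- The matrix $A$ has rank $m$, and the feasible set $\mathcal P$ is bounded.
- We are given a feasible $x^0>0$ at which the Newton decrement of $-\sum\log x_i$ on $\{Ax=b\}$ is at most $1/20$, and a number $\Delta>0$ with $\Delta\ge\max_{\mathcal P}f-f^*$.
- The data $f,x^0,\Delta$ are rational, of total binary length $L\ge n$.

The number $n$ enters our parameters only as an upper bound on the dimension. We may therefore assume that it exceeds a constant depending on $p$.

For $Q\succeq0$, a point $\bar x\in\mathcal P$ and a vector $q$, put

$$\Phi(z;q)=q^Tz+\tfrac12\|z-\bar x\|_Q^2-\sum_i\log z_i .$$

Its minimizer $z(q)$ on $\mathcal P$ is a point of the central path of a convex quadratic program. At a feasible $z>0$, with $Z=\operatorname{diag}(z)$, the Newton direction solves

$$(1)\qquad \begin{pmatrix}Q+Z^{-2}&A^T\\A&0\end{pmatrix}\begin{pmatrix}\Delta z\\y\end{pmatrix}=\begin{pmatrix}-\nabla\Phi(z;q)\\0\end{pmatrix}.$$

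We put $\|h\|_z^2=h^T(Q+Z^{-2})h$ and measure proximity by

$$\delta(z;q)=\|\Delta z\|_z=\max\{\nabla\Phi(z;q)^Th: Ah=0,\ \|h\|_z\le1\}.$$

The function $\Phi$ is self-concordant. Hence, by [16, Theorems 4.1.13 and 4.1.14], if $\delta=\delta(z;q)<1$, then

$$(2)\qquad z+\Delta z>0,\qquad \delta(z+\Delta z;q)\le\Big(\frac{\delta}{1-\delta}\Big)^2,\qquad \|z-z(q)\|_z\le\frac\delta{1-\delta}.$$

Next we choose the coordinates. Let $\psi$ be an even convex polynomial of degree at most $p$ with $\psi(0)=0$, and let $0<\tau\le1$. A *$\tau$-rounding* of $\psi$ is a matrix $Q\succeq0$ with kernel $\{\psi=0\}$ such that

$$(3)\qquad \|h\|_Q^2\le\psi(h)+n\quad\text{for all }h,\qquad \mathbb E\,\psi(\tau\xi_Q)\le n .$$

Lemma 3.2 computes a $\tau_*$-rounding, where $\tau_*>0$ depends only on $p$.

The form $f_p(h)=\lim_{t\to\infty}t^{-p}f(th)$ is convex. Let $Q_0$ be a $\tau_*$-rounding of it. Define a matrix $B$ of full row rank $r\le n$ and a symmetric tensor $T$ over $\mathbb R^r$ by

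$$(4)\qquad B^TB=\tau_*^{-2}Q_0+\mathbb E\,\nabla^2f_p(\tau_*\xi_{Q_0}),\qquad f_p(h)=T[Bh,\dots,Bh].$$

This is done only once, since translations do not change $f_p$.

The algorithm works in phases. A phase has a reference point $\bar x$ and a parameter $\mu>0$. We put $F=f/\mu$, take a $\tau_*$-rounding $Q_1$ of $\psi(h)=F(\bar x+h)+F(\bar x-h)-2F(\bar x)$, and use

$$(5)\qquad Q=Q_1+\mu^{-2/p}B^TB .$$

It remains to describe the *sampled gradient* $G$ at a point $\bar x+h$. With $u=\mu^{-1/p}Bh$, the function $F(\bar x+h)$ is the sum of $T[u,\dots,u]$ and a polynomial in $h$ of degree less than $p$. The latter is differentiated exactly. For $\iota=(i_1,\dots,i_{p-1})$ let $u_\iota=u_{i_1}\cdots u_{i_{p-1}}$ and $T_\iota=(T_{i_1\dots i_{p-1}j})_j\in\mathbb R^r$. We draw $n^{p-2}$ independent indices with probabilities

$$\pi_\iota=\frac12\Big(\frac{u_\iota^2}{\|u\|^{2(p-1)}}+\frac{\|T_\iota\|^2}{\|T\|^2}\Big).$$

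The gradient of $T[u,\dots,u]$ with respect to $u$ is replaced by the average of the vectors $p\,u_\iota T_\iota/\pi_\iota$, or by $0$ if $u=0$. Once $F$ has been expanded about $\bar x$, a sampled gradient costs $O(n^{p-1})$ operations.

### 2.1. Algorithm

The parameters are

$$M=\lceil\log_2n\rceil^2,\quad \Gamma=M^p\big(n+\sqrt n\,\|T\|\big),\quad \theta=\frac n{M\Gamma^2},\quad \beta=\theta\Gamma\le\frac19,\quad K=\Big\lceil\frac{2M}\theta\Big\rceil .$$

> **Input:** an accuracy $\epsilon\in(0,\frac12)$; a failure probability $\zeta\in(0,\frac12)$; the data $x^0,\Delta$.
>
> Compute $B$ and $T$ from (4). Set $\bar x:=x^0$ and $\mu:=\Delta/n$.
>
> **While** $n\mu>\epsilon\Delta$ **do**
>
> 1. Expand $F=f/\mu$ about $\bar x$ and compute $Q$ from (5).
> 2. Set $x_0:=\bar x$ and $q_0:=n^{-1/2}\nabla F(\bar x)$. Find a feasible $z_0>0$ with $\delta(z_0;q_0)\le\beta$.
> 3. Make $\lceil\log_2(\lceil\log_2(1/\epsilon)\rceil/\zeta)\rceil$ independent runs of the following loop. **For** $t=1,\dots,K$:
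>    - set $x_t:=x_{t-1}+\frac{\theta}{1+t\theta}(z_{t-1}-x_{t-1})$;
>    - draw a sampled gradient $G_t$ at $x_t$ and set $q_t:=q_{t-1}+\theta G_t$;
>    - solve (1) at $(z_{t-1};q_t)$;
>    - if $\delta(z_{t-1};q_t)>2\beta$, abandon the run; otherwise set $z_t:=z_{t-1}+\Delta z$.
> 4. Replace $\bar x$ by the point with the least value of $f$ among $\bar x$ and the points $x_K$ of the completed runs. Set $\mu:=\mu/2$.
>
> **Output:** $\bar x$.

Fig. 1. Algorithm 2.1

## 3. COMPLEXITY ANALYSIS

We first construct the roundings, then bound $\|T\|$, and finally analyze the iterations. For a convex polynomial $F$ of degree at most $p$, write

$$R_x(h)=F(x+h)-F(x)-\nabla F(x)^Th\ge0 .$$

The first lemma collects elementary inequalities. The Hessian bound in (6) also appears in [3].

**Lemma 3.1.** *For all $x,h,v\in\mathbb R^n$ and $t\in\mathbb R$,*

$$(6)\qquad R_x(th)\lesssim(t^2+t^p)R_x(h),\qquad F_p(h)+h^T\nabla^2F(x)h\lesssim R_x(h),$$

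$$(7)\qquad R_x(h)\lesssim F(x)+F(x+h)-2F(x+h/2),$$

$$(8)\qquad R_x(v+h)+R_{x+v}(h)+\big|(\nabla F(x+v)-\nabla F(x))^Th\big|\lesssim R_x(v)+R_x(h).$$

*Proof.* The polynomial $w(t)=h^T\nabla^2F(x+th)h$ is nonnegative and has degree at most $p-2$. We have $R_x(h)=\int_0^1(1-t)|w|\,dt$, and the right side of (7) equals $\int_0^1\min(t,1-t)|w|\,dt$. Both are norms of $w$, so both are equivalent to its largest coefficient in absolute value. This gives (6) and (7).

By convexity and (6), $R_x(v\pm h)\le\frac12R_x(2v)+\frac12R_x(\pm2h)\lesssim R_x(v)+R_x(h)$. The rest of (8) follows from the identity

$$R_x(v\pm h)=R_x(v)\pm(\nabla F(x+v)-\nabla F(x))^Th+R_{x+v}(\pm h).\qquad\square$$

Let $\psi$ be as in (3). Applied to $F=\psi$, for which $R_0=\psi$, Lemma 3.1 gives a rational constant $c_0>0$ with

$$(9)\qquad c_0\,h^T\nabla^2\psi(v)h\le\psi(v)+\psi(h).$$

If $\psi(h)=0$, then $\psi(th)=0$ for all $t$ by (6), so (9) gives $\nabla^2\psi(v)h=0$ for all $v$. Conversely, the latter condition makes $\psi$ affine, hence constant, on every line parallel to $h$. Thus $\{\psi=0\}$ is the common kernel of the Hessians, and $\psi$ is invariant under translations by this subspace.

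**Lemma 3.2.** *There is a constant $\tau_*>0$ with the following properties.*

1. *A $\tau$-rounding of $\psi$ can be turned into a $\tau_*$-rounding in $O(n^p\log\log(4/\tau))$ operations.*
2. *A $\tau_*$-rounding always exists. If $\psi$ is rational of binary length $L^{O(1)}$, one can be computed in $O(n^p\log L)$ operations.*
3. *If $Q$ is a $\tau_*$-rounding and $\|h\|_Q\le1$, then $\psi(h)\lesssim n$.*

*Proof.* (i) Given a $\tau$-rounding $Q$, put $H=\mathbb E\nabla^2\psi(\tau\xi_Q)$ and $Q'=(Q+c_0H)/2$. By Wick's formula, each monomial of $\psi$ contributes to $H$ at cost $O(1)$. So the update costs $O(n^p)$. The matrix $Q'$ has the right kernel, and it satisfies the first condition in (3) by (9).

On the orthogonal complement of the kernel, choose coordinates in which $Q=\tau^2I$ and $H=\operatorname{diag}(H_i)$. Put

$$\lambda_i=\frac{\tau}{\sqrt{\tau^2+c_0H_i}}\le1,\qquad \Psi(a)=\mathbb E\,\psi(\operatorname{diag}(a)g).$$

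The polynomial $\Psi$ is convex and even in each variable, so it is nondecreasing on the nonnegative orthant. Gaussian integration by parts gives $\partial_i\Psi(e)=H_i$. Hence $\sum H_i\le\Psi(2e)\lesssim n$. Also $\sum H_i\lambda_i^2\lesssim\tau^2n$, so $\sum H_i\lambda_i\lesssim\tau n$ by Cauchy–Schwarz.

For $-1\le t\le0$, the polynomial $\Psi(e+t\lambda)-\Psi(e)$ lies between $-\sum H_i\lambda_i$ and $0$. Its coefficients are therefore $O(\tau n)$, and it is at most $n$ at $t=c\tau^{-1/p}$ for a small constant $c$. For this $t$ we get $\Psi(t\lambda)\le\Psi(e+t\lambda)\le2n$, and so $\Psi(t\lambda/2)\le n$.

Since $\tau\xi_{Q'}$ is distributed as $\sqrt2\operatorname{diag}(\lambda)g$, the matrix $Q'$ is a $\tau'$-rounding with $\tau'=c_1\tau^{1-1/p}$, for a constant $c_1\le1$. Each update multiplies $\log(c_1^p/\tau)$ by $1-1/p$. This proves (i) with $\tau_*=c_1^p/2$.

(ii) We may assume $\psi\ne0$. Put $\rho=\min(1,n/\mathbb E\psi(g))$ and $Q=c_0\mathbb E\nabla^2\psi(\rho g)$. Then $Q$ is a $\tau$-rounding whenever $\tau\le\rho\min(1,\sqrt{\lambda_+})$, where $\lambda_+$ is its least positive eigenvalue. Test $\tau=2^{-1},2^{-2},2^{-4},\dots$ until (3) holds, and apply (i). For rational data, $\rho$ and $\lambda_+$ are at least $2^{-L^{O(1)}}$, which gives the operation count.

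(iii) It suffices to take $h\perp\ker Q$ with $\|h\|_Q=1$. Then $\xi_Q$ is the sum of $g_1h$ and an independent centered vector. Jensen's inequality gives $\psi(\tau_*\mathbb E|g_1|\,h)\le n$. Now use (6). $\square$

The next three lemmas concern arbitrary tensors with $p$ modes, each of dimension at most $n$. For a nonempty proper set $D$ of modes, the *$D$-flattening* of $V$ is the matrix whose rows are indexed by the modes in $D$ and whose columns are indexed by those in the complement $D^c$. Let $\|V\|_D$ be its spectral norm, and put

$$d_D(V,\sigma)=\min\{\|V-V'\|:\|V'\|_D\le\sigma\}=d_{D^c}(V,\sigma).$$

A *contraction on $D$* is a linear map of norm at most one on the tensor product of the modes in $D$, extended by the identity on the others. We use three facts about matrices.

- The minimum defining $d_D$ is attained by truncating the singular values at $\sigma$. This is done by a contraction on $D$.
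- A contraction on a subset of $D$, or on a subset of $D^c$, does not increase $\|V\|_D$, $d_D(V,\sigma)$ or the rank of the $D$-flattening.
- Deleting terms from the singular value decomposition of the $D$-flattening is done by an orthogonal projection on $D$, and equally by one on $D^c$.

**Lemma 3.3.** *Suppose that the $S$-flattening of $U$ has rank at most $\rho$, and that $I=S\setminus D$ and $J=D\setminus S$ are nonempty. Then, for $s_1,s_2,\gamma>0$,*

$$d_D\big(U,\ s_1s_2\sqrt\rho/\gamma\big)\le d_I(U,s_1)+d_J(U,s_2)+\gamma .$$

*Proof.* Delete the singular values of the $S$-flattening that are below $\sigma=\gamma/\sqrt\rho$. This changes $U$ by at most $\gamma$ and increases neither $d_I$ nor $d_J$. The result is $U'=\sum_i\sigma_iX_i\otimes Y_i$, where $\sigma_i\ge\sigma$ and both families $(X_i)$ and $(Y_i)$ are orthonormal.

Let $\Pi_I$ and $\Pi_J$ be the contractions on $I$ and $J$ that truncate $U'$ at $s_1$ and $s_2$. Put $U''=\Pi_I\Pi_JU'$. Then $\|U'-U''\|\le d_I(U,s_1)+d_J(U,s_2)$, so it suffices to show that $\|U''\|_D\le s_1s_2/\sigma$.

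Regard $X_i$ as a matrix indexed by $I\times(S\cap D)$, and $Y_i$ as a matrix indexed by $J\times(S\cup D)^c$. An empty set of modes gives dimension one. Unit tensors on $D^c$ and on $D$ are matrices $N_1$ and $N_2$ of Frobenius norm one, indexed by $(S\cup D)^c\times I$ and $(S\cap D)\times J$. Their pairing with $U''$ is

$$\sum_i\sigma_i\operatorname{tr}(N_1\Pi_IX_iN_2\Pi_JY_i)\le\frac1\sigma\Big(\sum_i\sigma_i^2\|N_1\Pi_IX_i\|^2\Big)^{1/2}\Big(\sum_i\sigma_i^2\|N_2\Pi_JY_i\|^2\Big)^{1/2}.$$

Since the $Y_i$ are orthonormal, the first sum on the right is the squared Frobenius norm of $N_1$ times the $I$-flattening of $\Pi_IU'$. It is thus at most $s_1^2$. Likewise, the second sum is at most $s_2^2$. $\square$

We say that $D$ *separates* two modes if it contains exactly one of them. The next lemma passes from bounds on single modes to bounds on all sets that separate a suitable pair.

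**Lemma 3.4.** *For $2\le j\le p$ and $\alpha,\gamma,\eta\in(0,1]$ there is $\kappa=\kappa_j(\alpha,\gamma,\eta)\in(0,1]$ with the following property. Let $\gamma\le\|V\|\le1$, let $2\le|S|\le j$, and suppose that $\|V\|_{\{i\}}\le\sigma$ for all $i\in S$, where $\sigma\ge1/n$. Then there are distinct $a,b\in S$ and a tensor $U$, obtained from $V$ by a contraction on $S$, such that*

$$\langle U,V\rangle\ge\kappa,\qquad d_D(U,n^\alpha\sigma/\kappa)\le\eta\langle U,V\rangle\quad\text{for every }D\subset S\text{ separating }a,b .$$

*Proof.* We use induction on $j$. For $j=2$, take $U=V$ and $\kappa=\gamma^2$. For $j>2$, define

$$\gamma_0=\eta\gamma^2,\qquad \kappa^{(l)}=\kappa_{j-1}(\alpha/2,\gamma_l,\eta/3),\qquad\gamma_{l+1}=\eta\kappa^{(l)}/3,\qquad\sigma_l=n^{l\alpha/2}\sigma .$$

Let $\kappa$ be the least of $\gamma^2$ and the numbers $\kappa^{(l)}\gamma_{l+1}$ with $0\le l<2/\alpha$.

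For each nonempty $D\subsetneq S$, keep only the singular values of the $D$-flattening of $V$ that exceed $\sigma_l$. Let $m_l$ be the largest Frobenius norm obtained in this way. Then $d_D(V,\sigma_l)\le m_l$, and $m_l=0$ for $l\ge2/\alpha$. If $m_0\le\gamma_0$, take $U=V$ and any pair $a,b$.

Otherwise there is $l<2/\alpha$ with $m_l>\gamma_l$ and $m_{l+1}\le\gamma_{l+1}$. Let $S'\subsetneq S$ attain $m_l$, and let $V'$ be the corresponding part of $V$. The hypothesis on single modes gives $|S'|\ge2$. The $S'$-flattening of $V'$ has rank at most $\sigma_l^{-2}$. Also $V'=PV$ for an orthogonal projection $P$ on $(S')^c$, so $\|V'\|_{\{i\}}\le\sigma$ for $i\in S'$.

Apply the induction hypothesis to $V'$ and $S'$, with parameters $(\alpha/2,\gamma_l,\eta/3)$. It gives $a,b\in S'$ and a tensor $U$. This tensor is obtained from $V'$, and hence from $V$, by a contraction on $S'$. Since $PU=U$, we have $\langle U,V\rangle=\langle U,V'\rangle\ge\kappa^{(l)}$.

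Let $D\subset S$ separate $a,b$. If $D\subset S'$, the claim holds by induction. Otherwise $J=D\setminus S'$ is nonempty, and

$$d_J(U,\sigma_{l+1})\le d_J(V,\sigma_{l+1})\le\gamma_{l+1}.$$

The set $I=S'\setminus D$ separates $a,b$, so $d_I(U,n^{\alpha/2}\sigma/\kappa^{(l)})\le\eta\langle U,V\rangle/3$. Lemma 3.3, applied with $S'$, $\rho=\sigma_l^{-2}$ and $\gamma_{l+1}$, gives

$$d_D\Big(U,\frac{n^\alpha\sigma}{\kappa^{(l)}\gamma_{l+1}}\Big)\le\frac\eta3\langle U,V\rangle+2\gamma_{l+1}\le\eta\langle U,V\rangle.\qquad\square$$

For distinct modes $a,b$, let $V_{ab}$ be the random matrix obtained by inserting independent standard Gaussian vectors into all the other modes of $V$. Note that $\mathbb E\langle U_{ab},V_{ab}\rangle=\langle U,V\rangle$.

**Lemma 3.5.** *Let $0<\alpha\le1$ and $\sigma>0$. If $\|V\|_{\{i\}}\le\sigma$ for every mode $i$, then some pair $a\ne b$ satisfies*

$$\mathbb E\|V_{ab}\|_{\rm nuc}\gtrsim n^{-2\alpha}\,\|V\|^2/\sigma .$$

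*Proof.* We may assume $\|V\|=1$, and then $\sigma\ge n^{-1/2}$. Apply Lemma 3.4 to the set of all modes, with $\gamma=1$ and $\eta=2^{-p}$. We obtain $a,b,U$ and a constant $\kappa$. We now insert the Gaussian vectors one at a time.

We use the following bound [21, Theorem 1.5]. If the matrices $N_i$ are $d_1\times d_2$, and both $\sum N_iN_i^T$ and $\sum N_i^TN_i$ have spectral norm at most $s^2$, then

$$\mathbb P\Big(\big\|\textstyle\sum g_iN_i\big\|_{\rm op}\ge\Lambda s\Big)\le(d_1+d_2)\exp(-\Lambda^2/2).$$

Choose $\Lambda\lesssim\sqrt{\log n}$ with $2n^p\exp(-\Lambda^2/2)\le(\eta\kappa)^4/3$.

Let $W$ be a tensor whose modes are partitioned into $D\ni a$, a single mode $c$, and $D'\ni b$. Let $W[g]$ denote the insertion of $g$ into mode $c$. Apply to $W$ both the contraction on $D$ and the contraction on $D'$ that truncate $W$ at level $s$. They commute, so the result $W'$ satisfies $\|W'\|_D\le s$ and $\|W'\|_{D'}\le s$. These are the two hypotheses of the tail bound for $W'[g]$. Moreover,

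$$\|W-W'\|\le d_D(W,s)+d_{D'}(W,s),\qquad \mathbb E\|W'[g]\|^4\le3\|W\|^4 .$$

Approximate $W[g]$ by $W'[g]$ if $\|W'[g]\|_D\le\Lambda s$, and by $0$ otherwise. By Cauchy–Schwarz,

$$\big(\mathbb E\,d_D(W[g],\Lambda s)^2\big)^{1/2}\le d_D(W,s)+d_{D'}(W,s)+\eta\kappa\|W\| .$$

After $k$ insertions into $U$, let $\varepsilon_k$ be the largest $L^2$ norm of $d_D(\,\cdot\,,\Lambda^kn^\alpha\sigma/\kappa)$ over the sets $D$ that separate $a,b$. We have $\varepsilon_0\le\eta\langle U,V\rangle$ and $\varepsilon_{k+1}\le2\varepsilon_k+\eta\kappa$. Hence $\varepsilon_{p-2}\le\langle U,V\rangle/2$. Since $\mathbb E\|V_{ab}\|^2=1$, it follows that

$$\langle U,V\rangle=\mathbb E\langle U_{ab},V_{ab}\rangle\le\frac{\Lambda^{p-2}n^\alpha\sigma}\kappa\,\mathbb E\|V_{ab}\|_{\rm nuc}+\frac12\langle U,V\rangle .$$

Together with $\langle U,V\rangle\ge\kappa$, this proves the lemma. $\square$

Convexity gives an estimate in the opposite direction.

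**Lemma 3.6.** *Let $T$ be defined by (4). Let $P_1,\dots,P_p$ be orthogonal projections of $\mathbb R^r$ with $\operatorname{rank}P_1\le k$, and let $V=T[P_1\cdot,\dots,P_p\cdot]$. Then $\mathbb E\|V_{ab}\|_{\rm nuc}\lesssim\sqrt{kn}$ for all $a\ne b$.*

*Proof.* Put $\phi(u)=T[u,\dots,u]$ and $\xi=\tau_*B\xi_{Q_0}$. By (4), the covariance $\Sigma$ of $\xi$ satisfies $\Sigma^{-1}+\mathbb E\nabla^2\phi(\xi)=I$. Therefore

$$\Sigma\succeq I,\qquad\mathbb E\nabla^2\phi(\xi)\preceq I,\qquad\mathbb E\phi(g)\le\mathbb E\phi(\xi)\le n .$$

Let $v=P_1g$, and let $y_1,\dots,y_{p-2}$ be copies of $\xi$, independent of each other and of $g$. Let $w$ be any standard Gaussian vector, possibly dependent on all of these. By polarization, $p!\,T[v,w,y_1,\dots,y_{p-2}]$ is a signed average of the numbers $v^T\nabla^2\phi(y)w$, where $y=\sum\pm y_j$. Each such $y$ is independent of $v$ and distributed as $\sqrt{p-2}\,\xi$. Hence

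$$\mathbb E\,v^T\nabla^2\phi(y)v\lesssim k,\qquad\mathbb E\,w^T\nabla^2\phi(y)w\lesssim\mathbb E\phi(y)+\mathbb E\phi(w)\lesssim n,$$

where the second bound uses (9). The Hessian is positive semidefinite, so Cauchy–Schwarz gives

$$(10)\qquad\mathbb E\,\big|T[v,w,y_1,\dots,y_{p-2}]\big|\lesssim\sqrt{kn}.$$

We may assume $b\ne1$. The expected nuclear norm of $V_{ab}$ does not decrease if we drop $P_b$, and also $P_a$ when $a\ne1$. By Jensen's inequality, it does not decrease if we replace each inserted vector, except the one in mode $1$, by a copy of $\xi$. This is because $P_j\preceq\Sigma$.

If $a=1$, we are left with $N=P_1T[\cdot,\cdot,y_1,\dots,y_{p-2}]$. Choose an orthogonal matrix $\Omega$, depending on $N$, with $\|N\|_{\rm nuc}=\operatorname{tr}(N\Omega)=\mathbb E_g\,g^TN\Omega g$. Then apply (10) with $w=\Omega g$.

If $a\ne1$, we are left with $N=T[v,\cdot,\cdot,y_2,\dots,y_{p-2}]$. Choose $\Omega$ in the same way. Write $y_1=g'+g''$, with independent centered Gaussian summands that are independent of $N$, and with $g'$ standard. Then $\mathbb E\|N\|_{\rm nuc}=\mathbb E\,y_1^TN\Omega g'$, and (10) applies with $w=\Omega g'$. $\square$

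Comparing the last two lemmas gives the structural result. Rationality of the data plays no role in it.

**Theorem 3.1.** *Let $p\ge4$ be even, let $f_p$ be any nonzero convex form of degree $p$ on $\mathbb R^n$, and define $B$ and $T$ by (4). Then, for every $\alpha>0$,*

$$\|Bh\|^2\lesssim f_p(h)+n\quad\text{for all }h,\qquad\|T\|^2\lesssim n^{1+\alpha}.$$

*Proof.* The first inequality follows from (3) and (9).

For the second, rotate $\mathbb R^r$ so that the coordinate vectors are the left singular vectors of the $\{1\}$-flattening of $T$, in order of decreasing singular value. The $k$-th singular value is at most $\|T\|/\sqrt k$. For $k=1,2,4,\dots$, let $V^{(k)}$ retain the entries of $T$ with $k\le i_1<2k$ and $i_2,\dots,i_p\ge k$. By the symmetry of $T$, we have $\|V^{(k)}\|_{\{i\}}\le\|T\|/\sqrt k$ for every mode $i$.

The least index of each entry of $T$ lies in one of the ranges $[k,2k)$. Hence $\|T\|^2\le p\sum_k\|V^{(k)}\|^2$, and some $k$ has $\|V^{(k)}\|^2\gtrsim\|T\|^2/\log n$. For this $k$, Lemmas 3.5 and 3.6 give

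$$\frac{n^{-2\alpha}\sqrt k\,\|T\|}{\log n}\lesssim\max_{a\ne b}\mathbb E\|V^{(k)}_{ab}\|_{\rm nuc}\lesssim\sqrt{kn}.$$

Since $\alpha$ is arbitrary, the theorem follows. $\square$

We now turn to one phase of the algorithm. In Lemmas 3.7–3.9, $x^*$ is an optimal solution, $F^*=F(x^*)$, and we assume that

$$(11)\qquad F(\bar x)-F^*\le n .$$

We write $R=R_{\bar x}$ and $|a|_*=\sup\{a^Th:\|h\|_Q\le1\}$, with $Q$ as in (5).

**Lemma 3.7.** *The following estimates hold.*

1. *$\|h\|_Q^2\lesssim R(h)+n$ for all $h$, and $R(h)\lesssim n$ if $\|h\|_Q\lesssim1$.*
2. *$R(x-\bar x)\lesssim F(x)-F^*+n$ for $x\in\mathcal P$.*
3. *$|\nabla F(x)-\nabla F(x^*)|_*\lesssim R(x-\bar x)+n$ for all $x$.*
4. *The sampled gradient $G$ at $x$ has mean $\nabla F(x)$. If $R(x-\bar x)\lesssim Mn$, then, with $\nu$ a constant multiple of $M^{(p-1)/2}\sqrt n\,\|T\|$,*

$$\mathbb E|G-\nabla F(x)|_*^2\le\nu^2,\qquad\mathbb P\big(|G-\nabla F(x)|_*>(1+\sqrt M)\nu\big)\le\exp(-M/2).$$

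*Proof.* Theorem 3.1, applied to $\mu^{-1/p}h$, gives $\mu^{-2/p}\|Bh\|^2\lesssim F_p(h)+n$. Now (i) follows from (3), (6) and Lemma 3.2(iii). Part (ii) follows from (7) and (11), because the midpoint of $x$ and $\bar x$ is feasible. Part (iii) follows from (8), (i)–(ii) and the triangle inequality.

For (iv), the mean of $p\,u_\iota T_\iota/\pi_\iota$ is $p\sum_\iota u_\iota T_\iota$, which is the gradient of $T[u,\dots,u]$. By the arithmetic-geometric mean inequality, each sample has norm at most

$$p\|T\|\,\|u\|^{p-1}\lesssim\|T\|(Mn)^{(p-1)/2}.$$

Define $\nu$ as this bound divided by $\sqrt{n^{p-2}}$. The error $w$ of the average then satisfies $\mathbb E\|w\|^2\le\nu^2$. The bounded differences inequality [15] gives $\mathbb P(\|w\|>(1+s)\nu)\le\exp(-s^2/2)$. Finally, $G-\nabla F(x)=\mu^{-1/p}B^Tw$, so $|G-\nabla F(x)|_*\le\|w\|$ by (5). $\square$

The vector $\nabla F(x^*)$ may be arbitrarily large. The next lemma shows that the barrier absorbs it.

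**Lemma 3.8.** *Let $q=w(\nabla F(x^*)+a)$, where $w\ge n^{-1/2}$, $|a|_*\le\Gamma_0$ and $\Gamma_0\ge n$. Then*

$$(12)\qquad w\nabla F(x^*)^T(z(q)-x^*)+\|z(q)-x^*\|_Q^2\lesssim n+w^2\Gamma_0^2 .$$

*If moreover $\delta(z;q)\le1/9$ and $|G-\nabla F(x^*)|_*\le\Gamma_0$, then $|G^Th|\lesssim\Gamma_0\|h\|_z$ whenever $Ah=0$.*

*Proof.* Put $z^*=z(q)$ and $d=\|z^*-x^*\|_Q$. The optimality condition for $z^*$ gives

$$(q+Q(z^*-\bar x))^T(z^*-x^*)=\sum_i(1-x_i^*/z_i^*)\le n .$$

By Lemma 3.7, $\|x^*-\bar x\|_Q\lesssim\sqrt n$. So the left side of (12) is at most $n+(w\Gamma_0+O(\sqrt n))d$. Its first term is nonnegative by the optimality of $x^*$, and (12) follows.

By (2) and (12), $\|z-\bar x\|_Q\lesssim\sqrt n+w\Gamma_0\lesssim w\Gamma_0$. For $Ah=0$, the formula for $\nabla\Phi$ gives

$$|q^Th|\le\big(\delta(z;q)+\|z-\bar x\|_Q+\sqrt n\big)\|h\|_z\lesssim w\Gamma_0\|h\|_z .$$

Since $|G-q/w|_*\le2\Gamma_0$, the second claim follows. $\square$

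We can now measure the progress made in one run.

**Lemma 3.9.** *With probability at least $1/2$, a run in step 3 is completed and satisfies $F(x_K)-F^*\le n/2$.*

*Proof.* We first choose a comparison point. Let $z^*=z(q_0)$. By Lemma 3.7(iii), we may apply (12) to $q_0$ with $\Gamma_0\lesssim n$. This gives

$$\|z^*-x^*\|_Q\lesssim\sqrt n,\qquad0\le\nabla F(x^*)^T(z^*-x^*)\lesssim n^{3/2}.$$

For $h=(z^*-x^*)/\sqrt n$, Lemma 3.7 and (8) give $R_{x^*}(h)\lesssim n$, and hence $F(x^*+h)-F^*\lesssim n$. By convexity, the feasible point $\hat x=x^*+n^{-3/2}(z^*-x^*)$ satisfies $F(\hat x)-F^*\lesssim1$.

Put $W_t=1+t\theta$ and define the potential

$$E_t=W_t(F(x_t)-F^*)+\Phi(\hat x;q_t)-\Phi(z(q_t);q_t).$$

The quadratic term of $\Phi$ gives

$$(13)\qquad E_t\ge W_t(F(x_t)-F^*)+\tfrac12\|\hat x-z(q_t)\|_Q^2 .$$

At $t=0$ we have $\|\hat x-\bar x\|_Q^2\lesssim n$ and $\hat x\ge n^{-3/2}z^*$. Also,

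$$q_0^T(\hat x-z^*)\le n^{-1/2}|\nabla F(\bar x)-\nabla F(x^*)|_*\,\|z^*-x^*\|_Q\lesssim n .$$

Hence $E_0\lesssim n\log n$.

From now on let $\Gamma_0=\Gamma/M$ and $G_0=\nabla F(\bar x)$. Call $t$ *regular* if the run completes step $t$ and, for all $j\le t$,

$$\delta(z_j;q_j)\le\beta,\qquad E_j\le Mn,\qquad|G_j-\nabla F(x^*)|_*\le\Gamma_0 .$$

The index $0$ is regular.

Suppose that $t-1$ is regular. By (2), (13) and Lemma 3.7,

$$(14)\qquad\|z_{t-1}-\hat x\|_Q^2\lesssim Mn,\qquad R(x_{t-1}-\bar x)\lesssim Mn .$$

Thus $\|x_t-x_{t-1}\|_Q\lesssim\theta\sqrt{Mn}\le1$, and (8) gives $R(x_t-\bar x)\lesssim Mn$. So Lemma 3.7(iii)–(iv) applies at $x_t$. Except with conditional probability $\exp(-M/2)$,

$$(15)\qquad|G_t-\nabla F(x^*)|_*\le O(Mn)+(1+\sqrt M)\nu\le\Gamma_0 .$$

Assume (15). Lemma 3.8 applies to $q_{t-1}$, with $w=n^{-1/2}+(t-1)\theta$. It gives $\theta|G_t^Th|\le\beta\|h\|_{z_{t-1}}$ whenever $Ah=0$. Hence $\delta(z_{t-1};q_t)\le2\beta$, and the run continues. By (2),

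$$z_t>0,\qquad\delta(z_t;q_t)\le9\beta^2\le\beta,\qquad\|z(q_t)-z_{t-1}\|_{z_{t-1}}\le3\beta .$$

Consequently

$$\Phi(z(q_t);q_t)\ge\Phi(z(q_{t-1});q_{t-1})+\theta G_t^Tz_{t-1}-3\beta^2 .$$

Since $W_tx_t=W_{t-1}x_{t-1}+\theta z_{t-1}$, convexity gives

$$W_tF(x_t)-W_{t-1}F(x_{t-1})-\theta F(\hat x)\le\theta\nabla F(x_t)^T(z_{t-1}-\hat x).$$

Combining these inequalities, we obtain

$$(16)\qquad E_t\le E_{t-1}+Y_t+3\beta^2+O(\theta),\qquad Y_t=\theta(\nabla F(x_t)-G_t)^T(z_{t-1}-\hat x).$$

Define $Y_t$ by this formula whenever $t-1$ is regular, whether or not (15) holds, and put $Y_t=0$ otherwise. These are martingale differences, and (14) gives

$$\sum_{t\le K}\mathbb EY_t^2\lesssim K\theta^2\nu^2Mn\lesssim M^{-p}n^2 .$$

By Doob's maximal inequality, all their partial sums are at most $n$ with probability at least $3/4$. By Theorem 3.1, $K$ is polynomial in $n$. So the probability that (15) fails after some regular index is at most $K\exp(-M/2)\le1/4$.

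Outside these two exceptional events, induction and (16) give

$$E_t\le E_0+n+K(3\beta^2+O(\theta))=O(n\log n)\le Mn ,$$

so every $t\le K$ is regular. Since $W_K\ge2M$, the claim follows from (13). $\square$

It remains to count the work needed to start a phase.

**Lemma 3.10.** *Suppose that (11) holds in the current phase and in all earlier ones. Then steps 1 and 2 cost $O(n^p+n^{3.5}\log(n/\epsilon))$ operations, plus $O(n^p\log L)$ in the first phase.*

*Proof.* Expanding $F$ about $\bar x$ costs $O(1)$ per monomial. The first rounding $Q_1$ is given by Lemma 3.2(ii).

Let $\psi$ and $\psi'$ belong to consecutive phases, with reference points $\bar x$ and $\bar x'$. In the units of the earlier phase, (7) shows that $R_{\bar x}(\bar x'-\bar x)$ and $R_{\bar x'}(\bar x-\bar x')$ are $O(n)$. By (8), $\psi'\lesssim\psi+n$ and $\psi\lesssim\psi'+n$. In particular, the two polynomials vanish on the same subspace. A small constant multiple of the old $Q_1$ is therefore a $\tau$-rounding of $\psi'$ with $\tau\gtrsim1$, and Lemma 3.2(i) applies.

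Step 2 is ordinary short-step path following for a quadratic objective, as in [2, 16]. Let $\chi(z)=q_0^Tz+\frac12\|z-\bar x\|_Q^2$. By (7) and Lemma 3.7(i), $\chi$ varies on $\mathcal P$ by $O(n+\Delta/\mu)=O(n/\epsilon)$. The unit Dikin ellipsoid of the logarithmic barrier at $x^0$ lies in $\mathcal P$. Hence the Newton decrement of $s\chi(z)-\sum\log z_i$ at $x^0$ is at most $1/10$ when $s$ is a small constant multiple of $\epsilon/n$.

Dividing $s$ by $1-\vartheta$, where $\vartheta\le1/(20\sqrt n)$, raises the decrement to at most $(1/10+\vartheta\sqrt n)/(1-\vartheta)<1/6$. One full-Newton step then restores the bound $1/10$. We thus reach $s=1$ in $O(\sqrt n\log(n/\epsilon))$ steps, and proximity $\beta$ in $O(\log n)$ more. Each step costs $O(n^3)$. $\square$

The lemmas above give the main result.

**Theorem 3.2.** *Under the assumptions of Section 2, fix $\alpha>0$ and put $\ell=\log(n/\epsilon)$. With probability at least $1-\zeta$, Algorithm 2.1 returns a feasible $\bar x$ with $f(\bar x)-f^*\le\epsilon\Delta$, using*

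$$O\big(n^{\omega_p+\alpha}+n^p\log L\big)$$

*real operations to compute $B$, $T$ and the first rounding $Q_1$, and*

$$O\big(n^{p+\alpha}\,\ell\log(\ell/\zeta)+n^{3.5}\ell^2\big)$$

*further real operations. The constants depend only on $p$ and $\alpha$.*

*Proof.* The matrix $B$ costs $O(n^p\log L)$ by Lemma 3.2(ii). The tensor $T$ is obtained by applying a right inverse of $B$ in each of the $p$ modes of the coefficient tensor of $f_p$. Each application is one matrix product, of size at most $n\times n$ by $n\times n^{p-1}$.

There are $\lceil\log_2(1/\epsilon)\rceil$ phases, and (11) holds in the first. By Lemma 3.9 and a union bound, with probability at least $1-\zeta$ it holds after every halving of $\mu$. At termination this gives $f(\bar x)-f^*\le n\mu\le\epsilon\Delta$.

One inner iteration costs $O(n^{p-1}+n^3)=O(n^{p-1})$. By Theorem 3.1, applied with $\alpha/2$,

$$K\lesssim M^{2p+2}\big(n+\|T\|^2\big)\lesssim n^{1+\alpha}.$$

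So one run costs $O(n^{p+\alpha})$. Summing over all runs and adding the cost in Lemma 3.10 gives the stated bound. $\square$

**Remark 3.1.** The exponent $p$ cannot be lowered for coefficient input. On the simplex $\{x\ge0:e^Tx=n\}$ with $n>2p$, take $f(x)=\|x\|^p-\prod_{i\in S}x_i$, where $S$ is an unknown set of $p$ indices. Its Hessian dominates $\|x\|^{p-2}I$. Its minimizer is constant on $S$ and on the complement of $S$, and lies at distance at least $n^{-O(1)}$ from $e$. A solution of accuracy $\epsilon=n^{-O(1)}$ therefore identifies $S$. Doing so with constant probability requires reading $\Omega(n^p)$ coefficients.

**Remark 3.2.** Theorem 3.1 is sharp up to the factor $n^\alpha$. Take $f_p=\sum h_i^p$ and any invertible $B$ satisfying its first inequality. Averaging over sign vectors gives $\|B\|^2\lesssim n$. The rows $a_i$ of $B^{-1}$ then satisfy $\sum\|a_i\|^2\gtrsim n$, and so $\|T\|^2=\sum_{i,j}(a_i^Ta_j)^p\gtrsim n$.

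## 4. CONCLUSION AND FUTURE WORKS

We have shown how to minimize a convex polynomial of fixed even degree $p\ge4$ over a polytope with a known approximate center, by full-Newton steps on convex quadratic programs with sampled linear terms. After one change of variables, the number of real operations is almost linear in the dense input size. The conditioning of the problem enters only through the term $n^p\log L$.

The algorithm is randomized, its constants are large, and we have not analyzed its bit complexity. We do not know whether the change of variables can be avoided, or whether the factor $n^\alpha$ can be removed from Theorem 3.1. Sparse inputs and polynomial constraints are also natural subjects for further study.

## REFERENCES

[1] J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. Proc. COLT (2008).

[2] M. Achache and M. Goutali. A primal-dual interior point algorithm for convex quadratic programs. Studia Univ. Babeş-Bolyai, Informatica 57 (2012).

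[3] A. A. Ahmadi, A. Chaudhry and J. Zhang. Higher-order Newton methods with polynomial work per iteration. Adv. Math. 452 (2024).

[4] S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. Proc. STOC (2018).

[5] B. Bullins. Fast minimization of structured convex quartics. arXiv:1812.10349 (2018).

[6] Y. Carmon, Y. Jin, A. Sidford and K. Tian. Variance reduction for matrix games. Proc. NeurIPS (2019).

[7] M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. J. ACM 68 (2021).

[8] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. Proc. ICML (2019).

[9] M. Horodecki, J. Oppenheim and A. Winter. Quantum state merging and negative information. Comm. Math. Phys. 269, 107–136 (2007).

[10] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. Proc. STOC (2020).

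[11] F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. Proc. SODA (2018).

[12] Y. T. Lee, Z. Song and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. Proc. COLT (2019).

[13] T.-C. Lin, I. H. Kim and M.-H. Hsieh. A new operator extension of strong subadditivity of quantum entropy. Lett. Math. Phys. 113 (2023).

[14] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoret. Comput. Sci. 23, 171–185 (1983).

[15] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, Cambridge University Press, 148–188 (1989).

[16] Yu. Nesterov. Introductory Lectures on Convex Optimization. Kluwer (2004).

[17] Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. 165, 917–940 (2015).

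[18] G. Paouris and P. Valettas. On Dvoretzky's theorem for subspaces of $L_p$. J. Funct. Anal. 275 (2018).

[19] M. Queyranne. Minimizing symmetric submodular functions. Math. Program. 82, 3–12 (1998).

[20] L. Slot, D. Steurer and M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025).

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434 (2012).

[22] J. Zhang. Interior point methods for local cubic minimization. arXiv:2612.10586 (2026).
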